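# How Many Copies Are Enough: Doubly Exponential Worst-Case Replication in Exactly Calibrated Forecast Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

A table of exactly calibrated forecasts has two robust values, one against binary outcomes and one against conditional means. Somu showed that they can differ, and that they agree after a suitable, unestimated number of replications of the table. We determine the worst-case number of replications, up to constant factors in the top exponent, for every $n\ge3$ experts and every sufficiently large horizon $T$. With three experts, the first agreement for a given payoff takes $\exp(\Theta(T^{2/3}))$ copies in the worst case. The first agreement for all payoffs at once takes $\exp(\exp(\Theta(T^{2/3})))$ copies. The second lower bound comes from a single table in which exponentially many two-action decision problems impose different divisibility conditions. With at least $T^{1/3}$ experts, the two orders become $\exp(\Theta(T\log T))$ and $\exp(\exp(\Theta(T)))$.

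## 1 Replicated tables and two closing times

A *table* lists the reports of $n$ experts on $T$ days. A *bin* $B$ is the set of days on which one expert gives one report $p\in[0,1]$. The *profile* of a day is its vector of reports. Put

$$P=\Big\{q\in[0,1]^T:\ \sum_{t\in B}q_t=p|B|\text{ for every bin}\Big\}.$$

All tables are assumed to be exactly calibrated, meaning that $P$ contains a binary vector.

Repeat every day $r$ times and require calibration on the $rT$ days together. If $k_t$ copies of day $t$ have outcome one, calibration says that $k/r\in P$. Define

$$P_r=\operatorname{conv}\big(P\cap r^{-1}\mathbb Z^T\big).$$

A payoff $u(a,y)$ has finitely many actions and is scaled so that $|u(a,1)-u(a,0)|\le1$. A rule chooses a mixed action for each profile. Following [1], let $V_{\rm fin}(r)$ be the largest expected total payoff that a rule guarantees against the calibrated binary sequences of the replicated table. Let $V_{\rm mean}$ be the corresponding guarantee against $P$ on the original table. Set

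$$\Phi_u(q)=\sum_t\max_a\big[(1-q_t)u(a,0)+q_tu(a,1)\big].$$

The gap after $r$ replications is

$$G_u(r):=V_{\rm fin}(r)-rV_{\rm mean}=r\Big(\min_{P_r}\Phi_u-\min_P\Phi_u\Big).\tag{1}$$

For rules that may depend on $t$, this is the minimax theorem. Such rules do no better than profile rules: both polytopes are invariant under permutations within profiles, and the guaranteed payoff is concave in the rule.

These benchmarks come from Guo, Li, and Mu [2]. Somu [1] separated them with three experts and five days, and proved that they coincide for at most two experts. In that example the classification gap vanishes exactly for even $r$. In general, [1, Theorem 8] gives

$$0\le G_u(r)\le T\,(r\bmod D),\tag{2}$$

where $D$ is the least common denominator of the vertices of the count polytope. That polytope is the image of $P$ under summation within profiles. No general estimate of $D$ is given there.

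We study four worst cases over tables with $n$ experts and $T$ days:

- $R_{\rm one}$ is the maximum, over tables and payoffs, of the least $r\ge1$ with $G_u(r)=0$.
- $R_{\rm all}$ is the maximum, over tables, of the least $r\ge1$ with $G_u(r)=0$ for every $u$.
- $\Gamma$ is the supremum of $G_u(r)$ over tables, payoffs, and $r$.
- $D_{\max}$ is the maximum of $D$.

Throughout, write

$$m=\min\{nT^{2/3},T\},\qquad E_{\rm one}=m\log\min\{n,T\},\qquad E_{\rm all}=m\log\min\{n,2T/m\}.$$

**Theorem 1.** *There is an absolute $T_0$ such that, for all $n\ge3$ and $T\ge T_0$,*

$$\log R_{\rm one}=\Theta(E_{\rm one}),\qquad \log\Gamma=\Theta(E_{\rm one}),$$

$$\log\log R_{\rm all}=\Theta(E_{\rm all}),\qquad \log\log D_{\max}=\Theta(E_{\rm all}).$$

*The implied constants are absolute.*

The theorem describes how far (2) can be improved. As a bound on the size of the gap, its doubly exponential worst case can be lowered to a single exponential and no further. As a guarantee of equality for all payoffs, it already has the right worst-case order in the double exponent.

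Section 2 proves the upper bounds. Sections 3–5 prove the lower bounds.

## 2 How many copies always suffice

We use the standard decomposition behind the proximity theorem of [3].

**Lemma 2.** *Let $A$ be an integer matrix with $J$ columns and all square subdeterminants at most $\Delta\ge1$ in absolute value. Every $v\in\ker A$ is a sum of at most $J$ terms $\mu_i\zeta^i$, where $\mu_i\ge0$, the vectors $\zeta^i\in\ker A$ are integral, and $\|\zeta^i\|_\infty\le\Delta$. Each nonzero coordinate of $\zeta^i$ has the sign of the same coordinate of $v$.*

*Proof.* For $v\ne0$, choose a nonzero kernel vector with this sign property and minimal support. The kernel vectors supported there form a line, since otherwise another coordinate could be cancelled. Cramer's rule gives an integral positive multiple with entries at most $\Delta$ in absolute value. Subtract from $v$ the largest multiple that reverses no sign. The support shrinks, and we repeat. $\square$

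**Proposition 3.** *Let $\Delta$ be the largest absolute subdeterminant of the bin–day incidence matrix of a table. Then $\Delta\le\min\{n,T\}^{3m/2}$, and:*

1. *$G_u(r)\le T^2\Delta$ for all $u$ and $r$;*
2. *for each $u$, some $r\le T(T+1)\Delta^2$ has $G_u(r)=0$;*
3. *$\log D\le\min\{\Delta,(eT/m)^{3m}\}\log\Delta$.*

*Proof.* Every report is rational, and its reduced denominator divides its bin size. At most $2T^{2/3}$ fractions in $[0,1]$ have denominator at most $T^{1/3}$. An expert has at most $T^{2/3}$ bins of size above $T^{1/3}$. Each expert therefore has at most $3T^{2/3}$ bins, as in [4], and the incidence matrix has rank $\rho\le3m$. A column of a square submatrix contains at most $\min\{n,T\}$ ones. Hadamard's inequality gives the bound on $\Delta$.

Fix $\rho$ independent rows. By Cramer's rule, the denominator of each vertex of $P$ divides a nonzero maximal minor of those rows. These minors have at most $\min\{\Delta,\binom T\rho\}$ distinct absolute values, and $\binom T\rho\le(eT/\rho)^\rho\le(eT/m)^{3m}$. Every vertex of the count polytope is the image of a vertex of $P$. This proves part 3.

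Let $q$ minimize $\Phi_u$ on $P$, and let $y\in P$ be binary. Decompose $r(q-y)=\sum_i\mu_i\zeta^i$ by Lemma 2. The integer vector $k=ry+\sum_i\lfloor\mu_i\rfloor\zeta^i$ lies coordinatewise between $ry$ and $rq$, so $k/r\in P$. Also $\|k-rq\|_1\le T^2\Delta$. Since $\Phi_u$ is 1-Lipschitz in this norm, part 1 follows.

For part 2, Carathéodory's theorem expresses $q$ as a convex combination in which some vertex $v$ has weight at least $1/(T+1)$. Let $\delta\le\Delta$ be its denominator, and put $r=\delta T(T+1)\Delta$. Decompose $r(q-v)=\sum_i\mu_i\zeta^i$. Round each $\mu_i$ randomly to an adjacent integer $\tilde\mu_i$, preserving its mean. The integer vector $k=rv+\sum_i\tilde\mu_i\zeta^i$ satisfies the replicated bin equations, has mean $rq$, and obeys $\|k-rq\|_\infty\le T\Delta$.

If $q_t>v_t$, then $k_t\ge rv_t\ge0$. Moreover $1-v_t\ge1/\delta$, so

$$r(1-q_t)\ge \frac r{\delta(T+1)}=T\Delta,$$

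and hence $k_t\le r$. The case $q_t<v_t$ is symmetric. If $q_t=v_t$, then $k_t=rv_t$. Thus $k/r\in P$ for every rounding, and $q\in P_r$. $\square$

By (2), $R_{\rm all}\le D_{\max}$. Since $\log T=O(m)$, Proposition 3 gives all four upper bounds in Theorem 1.

## 3 Writing linear equations into forecasts

Two groups of days merge into one bin whenever an expert gives them the same frequency. We first design equations without this restriction, and then pay for making the frequencies distinct.

A *cell system* consists of cells $s$, each with a label $y_s\in\{0,1\}$ and an integer size $N_s\ge0$, together with one partition of the cells into *classes* for each expert. Its *width* is the largest number of classes of any expert. A real vector $f$ is *balanced* if, in every class,

$$\sum_{s:\,y_s=0}f_s=\sum_{s:\,y_s=1}f_s.$$

A *flow* is a balanced vector with $0\le f_s\le N_s$.

**Lemma 4 (Distinct reports).** *Take a cell system with $n\ge2$ experts and width $w$. For every $T\ge\sum_sN_s+32w^{3/2}$ there is a table on $T$ days in which each cell $s$ is a set of $N_s$ days, and each remaining day has a binary label. A vector $q\in[0,1]^T$ lies in $P$ exactly when it equals the labels on the remaining days and*

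$$f_s=\sum_{t\in s}|q_t-y_s|$$

*is a flow.*

*Proof.* Put $L=4\lceil\sqrt w\rceil$. For integers $\alpha,\beta\ge0$, consider the $L^2$ points $(\alpha+i,\beta+j)$ with $1\le i,j\le L$. A ray from the origin whose primitive vector has largest coordinate $h$ contains at most $\lceil L/h\rceil$ of them. There are at most $2h-1$ such rays. The rays with $h\le L/4$ therefore contain at most

$$\sum_{h\le L/4}(2h-1)(L/h+1)\le 9L^2/16$$

of the points. Every other ray contains at most four. The points thus determine at least $7L^2/64\ge w$ distinct ratios.

Each expert can consequently add between $1$ and $L$ days of each label to each class, greedily, so that the classes have distinct label frequencies in $(0,1)$. Create two pools, each with $wL$ days of each label. They use $4wL\le32w^{3/2}$ days. Expert 1 draws from the first pool, and all other experts share the second.

An expert reports the label frequency on each enlarged class, and reports the label itself on every pool day that the expert did not use. Fill the horizon with days labelled zero on which everyone reports zero. The labels form a calibrated sequence. Each pool day is fixed by a report of zero or one, and the other bin equations are the balance equations. $\square$

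Note that $f$ is an affine function of $q$, and that $rf$ is integral whenever $rq$ is.

Assume from now on that $n\ge3$. To *copy* a cell $s$, add two cells of its size: $s'$ with the same label and $\bar s$ with the opposite label. Expert 1 puts $s'$ in the place of $s$ and forms the new class $\{s,\bar s\}$. Every other expert forms the new class $\{s',\bar s\}$. The resulting constraints are the old ones together with $f_s=f_{\bar s}=f_{s'}$. Expert 3's new equation is redundant, since expert 2 also imposes it.

**Lemma 5 (Adding weight).** *Let $s$ be a cell of size one, and let $N\ge4$ be an integer. One can add cells of total size $N$ with each label, increasing the width by at most $3\sqrt N$, so that the new flows are exactly the old flows extended by $f_{s'}=N_{s'}f_s$ on every new cell $s'$.*

*Proof.* Put $h=\lfloor\sqrt N\rfloor$ and write $N=jh+i$, with $0\le i<h$ and $2\le j\le h+2$. Copy $s$ a total of $h$ times. Add two cells of size $h$ with opposite labels. They form a class for every expert except expert 3. Expert 3 discards its $h$ redundant classes and groups each of these two cells with the $h$ new unit cells of the opposite label. Both now carry $hf_s$. Finally, copy one of them $j-2$ times and copy $s$ another $i$ times. $\square$

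A cell system *represents* $Bz=0$ if its cells have linear forms $L_s$ with nonnegative integer coefficients such that:

- each coordinate $z_j$ occurs among the forms;
- the balanced vectors are exactly the vectors $(L_s(z))_s$ with $Bz=0$.

Sizes play no part in this definition and will be assigned later. The *mass* of the representation is $\sum_sL_s(\mathbf 1)$.

**Lemma 6 (Banded systems).** *For each $0<\eta<1$ there is $\gamma>0$ such that the following holds for all sufficiently large $T$ and all $n\ge3$. Let $W,\ell$ be integers with $2\le W\le\max\{2,n^{1/5}\}$ and $1\le\ell\le\gamma m$. Let $B$ be an integer matrix with $J$ columns, none zero, such that:*

- *$B$ has at most $100\ell$ rows, and each column is supported within 100 consecutive rows;*
- *$|B_{ij}|\le100W^2$ and $\beta:=\sum_{i,j}|B_{ij}|\le100\ell W^3$.*

*Then $Bz=0$ has a representation with $n$ experts, width at most $\eta T^{2/3}$, at most $J+O(\ell+W^4)$ cells, and mass $O(\ell W^5)$. The implied constants are absolute.*

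*Proof.* We distinguish two cases using a large absolute constant $n_0\ge32$.

*Few experts: $n<n_0$.* For each variable $z_j$, create two cells of opposite labels forming a class for everyone. Copy one of them $\sum_i|B_{ij}|$ times. Experts 1 and 2 force all these cells to carry $z_j$.

Now replace expert 3's partition. The class for row $i$ takes, for each $j$, exactly $|B_{ij}|$ unused cells carrying $z_j$. They have label zero if $B_{ij}>0$ and label one otherwise. The leftover cells form one further class. Its equation follows from the others, because expert 2 already balances the set of all cells.

The number of cells, the width, and the mass are $O(\beta)$. Here $W$ is bounded, so $\beta=O(\ell)$. Since $m\le n_0T^{2/3}$, a small $\gamma$ gives the required width.

*Many experts: $n\ge n_0$.* We first reduce all coefficients to $0,\pm1$. Put $H=100W^2$ and choose a prime $p\in[H,2H]$. Append zero rows if necessary, and cut the rows into consecutive *stretches* of length $100p^2$. Split each stretch into 100 *batches* by row number modulo 100. The $p^2$ rows of a batch have disjoint supports. Index them by points $\xi\in\mathbb F_p^2$.

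For $1\le\alpha\le H$, and each line $\Lambda$ of slope $\alpha$, define sums $S^\pm_{\xi,\alpha}$ and new variables $\omega^\pm_\Lambda$ by

$$S^\pm_{\xi,\alpha}=\sum_{j:\ \pm B_{\xi j}\ge\alpha}z_j,\qquad \omega^\pm_\Lambda=\sum_{\xi\in\Lambda}S^\pm_{\xi,\alpha}.\tag{3}$$

Row $\xi$ says that $\sum_\alpha(S^+_{\xi,\alpha}-S^-_{\xi,\alpha})=0$. Let $\Lambda_\alpha$ be the line of slope $\alpha$ through $\xi$. Given (3), the row is equivalent to

$$\sum_{\alpha=1}^H\Big[\omega^+_{\Lambda_\alpha}-\omega^-_{\Lambda_\alpha}-\sum_{\xi'\in\Lambda_\alpha\setminus\{\xi\}}\big(S^+_{\xi',\alpha}-S^-_{\xi',\alpha}\big)\Big]=0.\tag{4}$$

These lines meet only at $\xi$, and the row supports are disjoint. Hence (4) and the equations defining $\omega^\pm_\Lambda$ have coefficients $0,\pm1$.

Each batch produces at most $3p^2$ equations and $2p^2$ new variables, giving $O(\ell+W^4)$ of each in total. Nonadjacent stretches share no variable. Color the equations within each stretch distinctly, using two palettes alternately. This uses $O(W^4)$ colors, and equations of one color share no variable. Put $w=\lfloor\eta T^{2/3}\rfloor-1$ and split the color classes into $O(W^4+\ell/w)$ sets of at most $w$ equations.

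Create a cell labelled zero for every variable, old or new, and a cell labelled one for every equation. Create also two balancing cells, one with each label. One expert groups all variable cells with the balancing cell labelled one, and all equation cells with the other. This determines the two balancing values and balances the set of all cells.

Assign two more experts to each set of equations. The first groups each equation cell with the variables having coefficient $+1$ in it. The second does the same for coefficient $-1$. Each puts all leftover cells in one class, whose equation is redundant. This represents $Bz=0$, where an equation cell receives the form of its positive side.

The width is at most $w+1$. The number of experts is $O(n^{4/5}+\gamma n/\eta)$, which is at most $n$ for large $n_0$ and small $\gamma$. Duplicate experts to reach exactly $n$.

The old variables, the new variables, and the defining equations each contribute at most $\beta$ to the mass. Every $\omega^\pm_\Lambda$ or $S^\pm_{\xi,\alpha}$ occurs in at most $p$ equations (4), so those equations contribute at most $p\beta$. The balancing cells double the total. The mass is therefore $O(p\beta)=O(\ell W^5)$. $\square$

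## 4 A constant gap per day survives exponential replication

**Theorem 7.** *For each $0<\varepsilon<1/2$ there is $\kappa>0$ such that, for all sufficiently large $T$ and all $n\ge3$, some table with payoff $u(a,y)=\mathbf 1\{a=y\}$ satisfies*

$$V_{\rm mean}\le(1/2+\varepsilon)T,\qquad V_{\rm fin}(r)=rT\quad\text{for all }1\le r<\exp(\kappa E_{\rm one}).$$

*Proof.* Choose $\eta>0$ with $\eta+32(2\eta)^{3/2}\le\varepsilon$. Put

$$W=\max\{2,\lfloor\min\{n,T\}^{1/5}\rfloor\},\qquad \ell=\lfloor\gamma m\rfloor.$$

Apply Lemma 6 to the chain $z_j=Wz_{j-1}$, $1\le j\le\ell$, and give every cell size one. For small $\gamma$ and large $T$, there are at most $\eta T$ cells.

The balanced vectors are the multiples of one nonzero, nonnegative vector. Choose a cell $s$ at which that vector is largest. Then some flow has $f_s=1/2$. Apply Lemma 5 to $s$ with $N=\lceil(1/2-\varepsilon)T\rceil$. The total size is at most $2N+\eta T$, and the width is at most $2\eta T^{2/3}$. Lemma 4 gives a table on $T$ days.

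Spreading the chosen flow uniformly within cells gives a point of $P$ with $2N$ coordinates equal to $1/2$. Hence $V_{\rm mean}\le T-N$.

Suppose that $q\in P$, that $rq$ is integral, and that $r<W^\ell$. Then $rz_0$ is a nonnegative integer and $W^\ell rz_0=rz_\ell\le r$. Thus $z_0=0$, the whole flow vanishes, and $q$ is the label vector. By (1) and the minimax argument preceding (2), $V_{\rm fin}(r)=rT$. Finally, $\ell\log W\ge\kappa E_{\rm one}$ for some $\kappa$ depending only on $\varepsilon$. $\square$

Taking $\varepsilon=1/4$ proves the lower bounds on $R_{\rm one}$ and $\Gamma$ in Theorem 1. The constant $1/2$ is optimal, since random guessing guarantees $T/2$.

## 5 One table with exponentially many divisibility laws

For an integer $d\ge4$, consider the decision whether to pay $\theta_d=1/2+1/d$ for a ticket worth $y$:

$$u_d(0,y)=0,\qquad u_d(1,y)=y-\theta_d.$$

**Theorem 8.** *There is an absolute $\kappa>0$ such that, for all sufficiently large $T$ and all $n\ge3$, there are a table and an integer $Q\ge\exp(\kappa E_{\rm all})$ with the following property. Writing $M=Q^{12}$,*

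$$G_{u_d}(r)\ge\frac{T}{160d^2}\,(r\bmod Md)\qquad\text{for all }4\le d\le Q\text{ and }r\ge1.\tag{5}$$

We use a short linear system whose solutions touch a conic at exponentially many rational points. Each price $\theta_d$ selects one of these points.

Fix integers $W\ge2$ and $\ell\ge1$, and put $Q=W^\ell$. The *core system* has variables $a_0,b_0,c_0$, together with $g_j$ and $\lambda_{j,i}$ for $1\le j\le\ell$ and $0\le i\le W$. With the convention $g_{\ell+1}=0$, its equations are

$$\sum_i\lambda_{1,i}=c_0,\qquad \sum_i i\lambda_{1,i}=Wb_0,\qquad a_0+g_1=b_0,\tag{6}$$

$$\sum_i\lambda_{j+1,i}=\sum_i\lambda_{j,i},\qquad \sum_i i\lambda_{j+1,i}=W\sum_{i\text{ odd}}\lambda_{j,i}\qquad(1\le j<\ell),\tag{7}$$

$$W^2g_j=\sum_i i(W-i)\lambda_{j,i}+g_{j+1}\qquad(1\le j\le\ell).\tag{8}$$

There are $3\ell+1$ equations. Each column has absolute sum at most $2W^2\le W^3$. Every subdeterminant is therefore at most $W^{9\ell+3}\le Q^{12}=M$ in absolute value.

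**Lemma 9.** *Every nonnegative solution of the core system satisfies $a_0-2\tau b_0+\tau^2c_0\ge0$ for all real $\tau$. For each integer $0\le d\le Q$, there is a solution with all coordinates in $[0,1]$ and $(a_0,b_0,c_0)=(d^2/Q^2,d/Q,1)$.*

*Proof.* If $c_0=0$, then $b_0=0$ and the inequality holds. Otherwise scale so that $c_0=1$. Let $X_j$ have distribution $(\lambda_{j,i})_i$. Put $\pi_1=b_0$ and $\pi_{j+1}=\Pr(X_j\text{ is odd})$. Equations (6) and (7) give $\mathbb EX_j=W\pi_j$. For an independent copy $X_j'$,

$$\operatorname{Var}X_j=\tfrac12\mathbb E(X_j-X_j')^2\ge\pi_{j+1}(1-\pi_{j+1}),\tag{9}$$

because integers of different parity differ by at least one. Equation (8) reads

$$W^2g_j=W^2\pi_j(1-\pi_j)-\operatorname{Var}X_j+g_{j+1}.$$

Downward induction gives $g_j\le\pi_j(1-\pi_j)$. Hence $a_0\ge b_0^2$, which proves the inequality.

For the second assertion, start from $\pi_1=d/Q$. Successively choose $X_j$ with mean $W\pi_j$, supported on $\lfloor W\pi_j\rfloor$ and $\lceil W\pi_j\rceil$. Equality then holds in (9), and $\pi_{j+1}\equiv\pm W\pi_j\pmod1$. Thus $\pi_{\ell+1}\in\{0,1\}$. Setting $g_j=\pi_j(1-\pi_j)$ gives the required solution. $\square$

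*Proof of Theorem 8.* Put

$$W=\max\{2,\lfloor\min\{n,T/m\}^{1/5}\rfloor\},\qquad \ell=\lfloor\gamma m\rfloor,$$

for a small absolute $\gamma>0$. Then $\log Q=\Omega(E_{\rm all})$ and $W^5\le32T/m$.

*Step 1: the table.* Extend the core system by three chains of length $14\ell$, starting at $a_0,b_0,c_0$. Each new variable equals either its predecessor or $W$ times its predecessor. Choose the steps so that the final variables are

$$a=MQ^2a_0,\qquad b=MQb_0,\qquad c=Mc_0.\tag{10}$$

Add variables $x,h$ and the equations

$$2x=a+2b,\qquad 8h=a+b-c.\tag{11}$$

List (7) and (8) together by decreasing $j$, then (6), then the three chains step by step, then (11). Each variable occurs within six consecutive rows. There are $45\ell+3$ rows, all coefficients are at most $2W^2$ in absolute value, and their absolute sum is at most $25\ell W^3$.

Apply Lemma 6 with $\eta=1/100$. The mass is $O(\ell W^5)=O(\gamma T)$, so we may assume that it is at most $T/320$. Give each cell the size $N_s=L_s(\mathbf1)$. The flows then correspond exactly to the solutions $z$ of the extended system with all coordinates in $[0,1]$. Call these solutions *admissible*.

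Apply Lemma 5 with $N=\lceil T/5\rceil$ to a cell carrying $x$, and again to a cell carrying $h$. For large $T$, the total size is at most $0.81T$ and the width is at most $0.02T^{2/3}$. Lemma 4 gives a table on $T$ days. This table does not depend on $d$.

*Step 2: the payoff.* Fix $4\le d\le Q$ and write $\theta=\theta_d$. We have $\Phi_{u_d}(q)=\sum_t(q_t-\theta)_+$. For admissible $z$, let $\Psi(z)$ be its value when the flow is spread uniformly within cells. By convexity, $\Phi_{u_d}(q)\ge\Psi(z)$ for every $q\in P$ corresponding to $z$. Moreover,

$$\Psi(z)=N\psi(x)+N\psi(h)+\Psi_0(z),\qquad \psi(v)=(v-\theta)_++(1-v-\theta)_+.\tag{12}$$

Here $\Psi_0$ collects the cells supplied by Lemma 6 and the fixed days. The mass bound makes it $(T/320)$-Lipschitz in $\|\cdot\|_\infty$.

Let $z$ be admissible and define

$$\sigma_1=1-a,\qquad \sigma_2=c-\frac{2b}d+\frac a{d^2},\qquad e=x-\theta,\qquad \sigma=\sigma_1+\sigma_2+|e|.$$

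Clearly $\sigma_1\ge0$. Lemma 9 with $\tau=d/Q$, together with (10), gives $\sigma_2\ge0$. Direct substitution gives

$$b-\frac1d=e+\frac{\sigma_1}2,\qquad c-\frac1{d^2}=\sigma_2+\frac{2e}d+\Big(\frac1d+\frac1{d^2}\Big)\sigma_1.\tag{13}$$

Since $d\ge4$,

$$\delta:=|a-1|+|b-1/d|+|c-1/d^2|\le2\sigma.$$

*Step 3: a nearby point on the conic.* We construct an admissible $z^*$ with

$$(a^*,b^*,c^*)=(1,1/d,1/d^2),\qquad \|z^*-z\|_\infty\le\delta.\tag{14}$$

Divide the solution supplied by Lemma 9 by $Md^2$, and call the result $z^\circ$. Under (10) it gives the required triple. Apply Lemma 2 to the core matrix and to $z^\circ$ minus the core part of $z$. Keep only the terms $\mu_i\zeta^i$ that change at least one of $a_0,b_0,c_0$.

The total change in these three coordinates has $\ell_1$ norm at most $\delta/M$. The $\zeta^i$ are integral and do not cancel, so the retained coefficients sum to at most $\delta/M$. Adding the retained terms to the core part of $z$ therefore moves each coordinate by at most $\delta$. The result lies coordinatewise between two points of the unit cube, and agrees with $z^\circ$ in $a_0,b_0,c_0$.

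Extend it through the chains and (11). Each chain variable is one of $a^*,b^*,c^*$ divided by a power of $W$. Also

$$x^*=\theta,\qquad h^*=(1+1/d-1/d^2)/8\in(0,1/4).$$

All these coordinates lie in $[0,1]$ and move by at most $\delta$. This proves (14).

*Step 4: the cost of missing that point.* Since $1/2<\theta\le3/4$, we have $\psi(x)-\psi(x^*)\ge e_+$ and $\psi(h)-\psi(h^*)\ge h^*-h$. By (13),

$$8(h^*-h)\ge\sigma_1/2+\sigma_2-(1-2/d)e.$$

For either sign of $e$, it follows that $e_++h^*-h\ge\sigma/16$. Equations (12) and (14) now give

$$\Psi(z)-\Psi(z^*)\ge\frac{N\sigma}{16}-\frac T{320}\cdot2\sigma\ge\frac{T\sigma}{160}.$$

We have $\Psi(z^*)\ge\min_P\Phi_{u_d}$ and $d^2\sigma\ge\sigma_1+d^2\sigma_2=1-2db+d^2c\ge0$. Thus every $q\in P$ satisfies

$$\Phi_{u_d}(q)-\min_P\Phi_{u_d}\ge\frac T{160d^2}\,(1-2db+d^2c).\tag{15}$$

*Step 5: the congruence.* Suppose that $q\in P$ and $rq$ is integral. Then $rb_0$ and $rc_0$ are integers, so $rb$ and $rc$ are multiples of $M$ by (10). The number

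$$r(1-2db+d^2c)=r-d(2rb-d\,rc)$$

is a nonnegative integer congruent to $r$ modulo $Md$. It is therefore at least $r\bmod Md$. This inequality is affine in $q$, so it holds throughout $P_r$. Combining it with (15) and (1) proves (5). $\square$

**Corollary 10.** *In the table of Theorem 8, every $1\le r<2^Q$ satisfies*

$$\max_{4\le d\le Q}G_{u_d}(r)\ge\frac T{2560}\min\{r,Q^{10}\}.$$

*In particular, $D_{\max}\ge R_{\rm all}\ge2^Q$.*

*Proof.* For $r<M$, use (5) with $d=4$. Suppose that $M\le r<2^Q$. For large $T$ we have $Q\ge7$, and Nair's bound [5] gives

$$\operatorname{lcm}(4,\dots,Q)=\operatorname{lcm}(1,\dots,Q)\ge2^Q.$$

Some $d\in\{4,\dots,Q\}$ therefore fails to divide $\lfloor r/M\rfloor$. For this $d$, we have $r\bmod Md\ge M$. By (5), the gap is at least $TM/(160Q^2)=TQ^{10}/160$. $\square$

This completes the proof of Theorem 1. The corollary also shows that the delayed agreement is not caused by a tiny unnormalized difference. From $r=Q^{10}$ up to the doubly exponential value $2^Q$, some two-action problem always has an exponentially large total gap. The gap per day is smaller: Proposition 3 bounds it by $T\Delta/r$.

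## 6 Context, verification, and status

The closest earlier result is Somu's replication theorem [1], with its example having $D=2$. We know of no earlier estimate of the worst-case growth of the quantities in Theorem 1.

Several tools are borrowed. The $3T^{2/3}$ count of possible reports appears for binary isotonic regression in [4], and Rossellini, Barber, Ren, and Soloff [6] found the sharp leading constant. Part 1 of Proposition 3 is the proximity argument of Cook, Gerards, Schrijver, and Tardos [3]. Encoding linear systems by three families of marginals follows the idea of De Loera and Onn's universality theorem [7]. The rapid amplification possible with dense $0/1$ matrices is known from Alon and Vũ [8]. Identity (4) obtains the amplification needed here through disjoint recovery sets, an idea from coding theory; see [9].

Logarithmic-size formulations for equally spaced points on a parabola are due to Bogomolov, Fiorini, Maksimenko, and Pashkovich [10]. Lemma 9 is a base-$W$ version of the sawtooth expansion of the square used by Yarotsky [11].

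Doubly exponential least common multiples also occur in Klein's lower bound for two-stage stochastic integer programs [12], where separate blocks supply the separate divisors. In Theorem 8, one short system supplies all the divisors, and the price of a ticket selects among them. A large vertex denominator alone would not be enough, since a decision problem need not have its worst case at that vertex.

The contributions of this note are the two sharp orders in Theorem 1, the exponential separation between them, and the tables that attain them. They concern exact calibration, binary outcomes, and worst-case tables. The leading constants in the exponents are not determined. No proof relies on computation, and the proofs have not been machine-checked or externally reviewed.
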